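# A Distributed Gradient Algorithm with Logarithmic Memory for Uncoordinated Time-Varying Step-Sizes of Any Bounded Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider agents that minimize a strongly convex sum of smooth convex functions over a fixed connected undirected network. For every fixed $\Phi>1$, we construct an algorithm that converges linearly when agent $i$ picks, at each iteration, an arbitrary step-size in $[1/(\Phi\psi_i),1/\psi_i]$, where $\psi_i$ is its own smoothness constant. An iteration uses one gradient and one exchange of decision variables. The algorithm needs an upper bound $\chi$ on the inverse spectral gap of a smoothness-weighted Laplacian, but not the strong convexity constant. It stores $O(\log\chi)$ vectors per agent. Its time constant is $O(\kappa+\chi^{1/q})$, where $\kappa$ is the condition number and $q$ is any fixed positive number below $\frac2\pi\arccos\frac{\Phi-1}{\Phi+1}$. Logarithmic memory is necessary among methods that correct the gradient by a linear time-invariant filter of the decision variables, use boundedly many exchanges per iteration, and are not tuned to the strong convexity constant. We also show that EXTRA and gradient tracking, in their unified form with a fixed nominal step-size, can fail under relative step-size variations of order $\chi^{-1/2}$.

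**Keywords:** distributed convex optimization; uncoordinated step-sizes; undirected network; linear convergence; parametric resonance

## 1. Introduction

In centralized gradient descent, the step-size may change arbitrarily within a fixed admissible interval. Exact distributed methods do not inherit this freedom. They contain a dual variable that integrates disagreement, and a changing step-size can feed energy into the oscillation between primal and dual variables. This article shows how to recover the freedom and how much memory that takes.

**Literature Review:** EXTRA [2] and gradient tracking [3] converge linearly with a common constant step-size, and both belong to the unified family UG [4]. Uncoordinated constant step-sizes were studied in [5,6]. NIDS [7] allows each agent a step-size determined by its own smoothness, provided that it stays constant in time.

Step-sizes that vary across both agents and iterations were analyzed in [8] and, with momentum, by Lü, Xiong, Zhou and Guan [1]. These analyses require small, network-dependent step-sizes. The conditions in [1] also confine the ratio of the largest to the smallest step-size to $1+O(1/\kappa)$. Adaptive schemes include a line search coordinated by min-consensus [9] and a rule for quadratic costs [10].

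Extra memory has been considered for speed. One slot already gives the best worst-case acceleration of a fixed symmetric iteration [11], and fractional memory of gradients is used in [12].

**Motivations:** The aim of [1] is to let every agent choose and change its parameters independently. We ask whether an exact method can permit this throughout a fixed interval below $1/\psi_i$, however poorly connected the network is and however ill-conditioned the problem is. To our knowledge, no earlier result gives this guarantee.

**Statement of Contributions:**

- For every finite ratio $\Phi$, Theorem 1 gives such a method, using $O(\log\chi)$ dual variables with geometrically spaced time scales. Its time constant is additive in the objective and the network. For $\Phi=2$ it is $O(\kappa+\chi^{1.28})$. Uncoordinated time-varying heavy-ball coefficients with a bound below $1/(\Phi+1)$ are also allowed, at the price of a larger exponent.
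- Theorem 2 shows that logarithmic memory is necessary among linear time-invariant filters of the decision variables that use boundedly many exchanges and are not tuned to strong convexity. For one exchange, $1<\Phi\le2$ and large $\chi$, the least memory in this class is $\Theta\big(\ln\chi/\ln\frac{\Phi+1}{\Phi-1}\big)$, with absolute constants.
- Proposition 1 shows that the standard members of UG, with a fixed nominal step-size, tolerate relative variations of at most $O(\chi^{-1/2})$ in the worst case.

Several tools are classical. Constant phase margin is Bode's design principle [13], and our filter adapts Oustaloup's approximation of a fractional integrator [14]. The analysis uses a noncausal Zames–Falb multiplier [15], in the spirit of Kaplan's Hilbert-transform argument for parabolic equations [16]. It also uses the homotopy method of [17] and the exponential weighting of [18].

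**Organization:** Section 2 states the problem and Section 3 presents the algorithm. Section 4 proves convergence, Section 5 proves the lower bounds, and Section 6 concludes.

**Basic Notation:** Subscripts index agents and the superscript $t$ indexes iterations. The Euclidean norm is $|\cdot|$, and $\langle a,b\rangle=a^*b$. We write $J_n=\frac1n1_n1_n^T$, denote the pseudoinverse by $L^+$, and omit Kronecker products with identity matrices. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. Preliminaries

### 2.1. Problem Formulation

A network of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where only agent $i$ knows $f_i$. The minimizer is denoted by $x^*$.

### 2.2. Assumptions

**Assumption 1.** The network is fixed, undirected and connected. Its weight matrix $P$ is symmetric and doubly stochastic, and its positive off-diagonal entries correspond to the edges.

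**Assumption 2.** Each $f_i$ is convex with a $\psi_i$-Lipschitz gradient, where $\psi_i>0$. The average $f$ is $\bar\mu$-strongly convex, with $\bar\mu>0$.

**Assumption 3.** For some $\Phi>1$ and $0\le\tilde\gamma<1/(\Phi+1)$, the step-sizes and momentum coefficients satisfy
$$\frac1{\Phi\psi_i}\le\alpha_i^t\le\frac1{\psi_i},\qquad 0\le\gamma_i^t\le\tilde\gamma .$$

Define
$$\kappa=\frac{\sum_i\psi_i}{n\bar\mu}\ge1,\qquad \delta_0=\frac{\Phi-1}{\Phi+1},\qquad \delta=\frac{\delta_0+\tilde\gamma}{1-\tilde\gamma}<1 .$$
Let $L_w$ be the Laplacian with edge weights $w_{ij}=P_{ij}\min\{\psi_i,\psi_j\}$, and put
$$L=\operatorname{diag}(\psi)^{-1/2}L_w\operatorname{diag}(\psi)^{-1/2}.$$
Then $0\preceq L\preceq2I$. We fix $\chi\ge2$ such that all positive eigenvalues of $L$ are at least $1/\chi$. If the $\psi_i$ are equal, then $L=I-P$.

**Remark 1.** Assumption 3 does not restrict how fast the parameters change. They may depend on the trajectory or be chosen by an adversary.

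## 3. Algorithm Development

### 3.1. Related Algorithms

Let $\Gamma^t=\operatorname{diag}(\alpha_i^t)$, and let $\nabla F$ stack the local gradients. Without momentum, the algorithm of [1] is UG with variable step-sizes:
$$x^{t+1}=Px^t-\Gamma^t\big(\nabla F(x^t)+z^t\big),\qquad z^{t+1}=z^t-(I-P)\big(\nabla F(x^t)+z^t-\mathcal Kx^t\big),\tag{1}$$
with $z^0=0$. For a constant step-size $\alpha$, the choice $\mathcal K=P/\alpha$ gives EXTRA and $\mathcal K=0$ gives gradient tracking [4].

Both updates in (1) contain an integrator, and two integrators in a loop can form an almost undamped oscillator. We keep an exact dual integrator only at the slowest time scale. At faster scales we approximate an integrator of order $q<1$, which damps each oscillation in proportion to its frequency.

### 3.2. The Proposed Algorithm

Fix $q\in(0,1)$, $\Lambda>1$, $\varepsilon>0$ and $C_0\ge1$. Set
$$p=1+\left\lceil\frac{\ln(C_0\chi)}{q\ln\Lambda}\right\rceil,\qquad \nu_l=\Lambda^{1-l},\qquad \beta_l=\Lambda^{-q}\nu_l\ \ (l<p),\qquad\beta_p=0 .$$
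Write $\nu=\nu_p$, so that $C_0\chi\le\nu^{-q}\le\Lambda^qC_0\chi$.

**Algorithm 1** (update at agent $i$). Start from any $x_i^0=x_i^{-1}$, with $u_{i,l}^{-1}=0$. For $t=0,1,\dots$:

1. Exchange decision variables and compute $v_{i,0}^t=\varepsilon\sum_jw_{ij}(x_i^t-x_j^t)$.
2. For $l=1,\dots,p$, compute
$$u_{i,l}^t=\frac{u_{i,l}^{t-1}+(\nu_l-\beta_l)v_{i,l-1}^t}{1+\beta_l},\qquad v_{i,l}^t=v_{i,l-1}^t+u_{i,l}^t .$$
3. Put $z_i^t=v_{i,p}^t$ and update
$$x_i^{t+1}=x_i^t-\alpha_i^t\big(\nabla f_i(x_i^t)+z_i^t\big)+\gamma_i^t(x_i^t-x_i^{t-1}).$$

If $\zeta$ denotes the unit delay and $\sigma=1-\zeta$, then $z=k(\sigma)L_wx$, where
$$k(\sigma)=\varepsilon\prod_{l=1}^p\frac{\sigma+\nu_l}{\sigma+\beta_l}.$$

**Remark 2.** The filter does not use the values of $\alpha_i^t$ or $\gamma_i^t$. If all agents have the same function, starting point and parameters, then $z=0$. Each agent then runs the ordinary gradient or heavy-ball method with exactly the parameters it chose.

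## 4. Convergence Analysis

Constants in this section may depend on $\Phi,\tilde\gamma,q,\Lambda$, but not on the network or the functions.

### 4.1. Supporting Lemmas

We first pass to scaled errors. Replace $x_i$ by $\sqrt{\psi_i}(x_i-x^*)$. Add $\nabla f_i(x^*)$ to $z_i$ and $u_{i,p}$, and then divide all filter variables of agent $i$ by $\sqrt{\psi_i}$. Define
$$D(x)=\sum_i\Big[f_i\big(x^*+x_i/\sqrt{\psi_i}\big)-f_i(x^*)-\big\langle\nabla f_i(x^*),x_i/\sqrt{\psi_i}\big\rangle\Big].$$
This function is convex and 1-smooth, has minimum $D(0)=0$, and satisfies $D(x)\ge|x|^2/(2\kappa)$ on $\ker L$. The iteration becomes
$$g^t=\nabla D(x^t),\quad y^t=g^t+z^t,\quad r^t=A_ty^t+\operatorname{diag}(\gamma^t)r^{t-1},\quad x^{t+1}=x^t-r^t,\tag{2}$$
where $\Phi^{-1}I\preceq A_t\preceq I$ and the filter input is $\varepsilon Lx^t$. The state is
$$\xi^t=(x^t,r^{t-1},u_1^{t-1},\dots,u_p^{t-1}).$$
Every $u_l$ lies in $\operatorname{range}L$, because $\sum_i\nabla f_i(x^*)=0$. We analyze (2) for every $D$ with the listed properties and every initial state with $u_l^{-1}\in\operatorname{range}L$.

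**Lemma 1.** Let $g=\nabla D(x)$ and $g'=\nabla D(x')$, and let $x_\perp$ be the projection of $x$ onto $\operatorname{range}L$. Then
$$\langle g,x-x'\rangle-\tfrac12|g-g'|^2\ge D(x)-D(x'),\tag{3}$$
$$\langle g-g',x-x'\rangle\ge|g-g'|^2,\tag{4}$$
$$|x|^2\le4\kappa D(x)+3\kappa|x_\perp|^2.\tag{5}$$

**Proof of Lemma 1.** Inequalities (3) and (4) are [19, Theorem 2.1.5]. They imply $|g|^2\le2D(x)$. By smoothness,
$$\frac{|x-x_\perp|^2}{2\kappa}\le D(x-x_\perp)\le D(x)+|g||x_\perp|+\tfrac12|x_\perp|^2\le2D(x)+|x_\perp|^2 ,$$
which gives (5). □

Let $S=\bigcup_{l\in\mathbb Z}[\Lambda^{l-q},\Lambda^l]$, and define
$$\varphi_0(q,\Lambda)=\sup_{r>0}\int_S\frac{r\,du}{r^2+u^2}.$$

**Lemma 2.** We have $\varphi_0\le q\pi/2+\ln\Lambda$. If $q=1/2$ and $\Lambda\ge e^2$, then $\varphi_0\le\pi/2-0.3\Lambda^{-1/2}$.

**Proof of Lemma 2.** Substitute $u=re^v$. The integrand becomes $1/(2\cosh v)$, which has integral $\pi/2$ and total variation 1 on $\mathbb R$. The domain becomes a set of period $\ln\Lambda$ and density $q$. Its indicator minus $q$ has a primitive bounded by $\ln\Lambda$, so integration by parts gives the first bound.

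In the second case, the complement contains a unit interval on which $|v|\le(1+\ln\Lambda)/2$. There the integrand is at least $\Lambda^{-1/2}/(2\sqrt e)$. □

**Lemma 3.** Fix $\varphi_1\in(\varphi_0,\pi/2)$ and $\sigma_0,k_0\in(0,1/4]$. There are positive constants $C_1,\varepsilon,C_0,c$, independent of $\chi$, such that $C_1\nu\le\sigma_0$ and the following hold whenever $0<\theta\le c\nu$, $0<|\sigma|\le3$ and $\operatorname{Re}\sigma\ge-2\theta$:

- (a) $|k|\ge\chi/k_0$ if $|\sigma|\le C_1\nu$.
- (b) $|\arg k|\le\varphi_1$ if $|\sigma|\ge C_1\nu$.
- (c) $|k|\le k_0$ if $|\sigma|\ge\sigma_0$.
- (d) $|k|\,|\sigma+\nu|\gtrsim\chi\nu$ and $\operatorname{Re}(1/k)\ge-C\theta/(\nu\chi)$.

**Proof of Lemma 3.** For $\operatorname{Re}\sigma\ge-\nu/2$ and $u\ge\nu$,
$$\left|\ln\frac{|\sigma+u|}{\max\{|\sigma|,u\}}\right|\lesssim\min\{|\sigma|/u,\ u/|\sigma|\}.$$
These errors have a bounded sum along a geometric sequence of values of $u$. Hence, for $\operatorname{Re}\sigma\ge-\nu/2$ and $|\sigma|\le3$,
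$$|k(\sigma)|\asymp\varepsilon\,\frac{\max\{|\sigma|,\nu\}^{1-q}}{|\sigma|},\tag{6}$$
with constants depending only on $q$ and $\Lambda$.

Write $k=(1+\nu/\sigma)k_1$, where
$$\log k_1=\ln\varepsilon+\sum_{l<p}\int_{\beta_l}^{\nu_l}\frac{du}{\sigma+u}.$$
For $\operatorname{Re}\sigma\ge0$ we have $|\operatorname{Im}(\sigma+u)^{-1}|\le|\sigma|/(|\sigma|^2+u^2)$, so $|\arg k_1|\le\varphi_0$. Adding the disjoint interval $[0,\nu]$ shows that $|\arg k|\le\pi/2$ there.

Also $|(\log k_1)'|\le2/\nu$ for $\operatorname{Re}\sigma\ge-\nu/2$. In case (b), therefore,
$$|\arg k|\le\varphi_0+4\theta/\nu+\arcsin(1/C_1).$$
Choose $C_1$ large and $c$ small to obtain (b). By (6), a small $\varepsilon$ and then a large $C_0$ give (c), (a) and $C_1\nu\le\sigma_0$.

The first part of (d) follows from (6). The second follows from (b) unless $|\sigma|\le C_1\nu$. In that case, (6) and Cauchy's estimate give $|(1/k)'|\lesssim1/(\nu\chi)$ on the segment from $\sigma$ to $\sigma+2\theta$, and $\operatorname{Re}(1/k)\ge0$ at its right endpoint. □

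### 4.2. Main Results

Assume $\varphi_0<\arccos\delta$, and choose $\varphi_0<\varphi_1<\varphi<\arccos\delta$. Put
$$b=\tan\varphi,\qquad B=\sqrt{1+b^2},\qquad\bar\alpha=\frac1{1+\delta_0},\qquad\eta=\frac{\bar\alpha(1-\delta B)}2>0,\qquad c_1=\frac b4\sin(\varphi-\varphi_1).$$
Apply Lemma 3 with
$$\sigma_0=\frac{\eta}{2(1+b)},\qquad k_0=\min\Big\{\frac14,\ \frac b{2(1+b)},\ \frac{c_1(1-\bar\alpha)}{1+b}\Big\}.$$
This fixes $\varepsilon$ and $C_0$. Set
$$\tau=\kappa+\chi^{1/q}\asymp\kappa+1/\nu,\qquad\theta=c_2/\tau,$$
where the constant $c_2>0$ will be taken sufficiently small.

For a sequence $a$, let $\|a\|^2=\sum_{t\ge0}e^{2\theta t}|a^t|^2$. **In Lemmas 4–6 we assume $\|\xi\|<\infty$.** The proof of Theorem 1 removes this assumption.

The transform of $a$ is $\sum_{t\ge0}a^t\zeta^t$, evaluated at $\zeta=e^{\theta-i\omega}$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, so Parseval's identity identifies $\|\cdot\|$ with the $L^2$ norm. Let $X,G$ be the transforms of $x,g$, and put
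$$Z=k(\sigma)LX,\qquad Y=G+Z,\qquad\varpi=2|\sin(\omega/2)| .$$
Note that $\varpi\le|\sigma|\le\varpi+2\theta$ and $\operatorname{Re}\sigma\ge-2\theta$.

The transform of $y$ differs from $Y$ by the initial-memory term
$$\sum_l\frac{u_l^{-1}}{\sigma+\beta_l}\prod_{j>l}\frac{\sigma+\nu_j}{\sigma+\beta_j}.$$
Since $|\sigma|\ge\theta$, the estimate used for (6) bounds this term by $\tau^C|\xi^0|$. Define
$$N=\|Y\|+K_0|\xi^0|,$$
where $K_0$ is a sufficiently large fixed power of $\tau$. By (2), $\|r\|\lesssim\|y\|+|\xi^0|\lesssim N$, and hence $\|\sigma X\|\lesssim N$.

**Lemma 4.** Let $\mathcal E=\sum_te^{2\theta t}\langle g^t,x^t\rangle$. Then
$$\|x\|\lesssim\tau N,\qquad\mathcal E+\|G\|^2+\|Z\|^2+\int|\operatorname{Re}\langle Z,X\rangle|\lesssim\tau N^2 .$$

**Proof of Lemma 4.** We have $\langle Z,X\rangle=k^{-1}Z^*L^+Z$. By Lemma 3(d), its real part is at least $-C(\theta/\nu)|Z|^2$. Moreover,
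$$\mathcal E=\int\operatorname{Re}\langle Y-Z,X\rangle,\qquad\|G\|^2\le\mathcal E,\qquad\|Z\|^2\le2N^2+2\mathcal E .$$
For small $c_2$, these relations give
$$\mathcal E+\|Z\|^2+\int|\operatorname{Re}\langle Z,X\rangle|\lesssim N\|x\|+N^2.\tag{7}$$

Consider the running average $\bar x^t=\sum_{j=0}^t\nu(1+\nu)^{-j-1}x^{t-j}$, whose transform is $\nu X/(\sigma+\nu)$. Convexity and $D(x)\le\langle\nabla D(x),x\rangle$ give
$$\sum_te^{2\theta t}D(\bar x^t)\le\frac{\nu\,\mathcal E}{1+\nu-e^{2\theta}}\le2\mathcal E .$$
Since $|X_\perp|\le\chi|Z|/|k|$, Lemma 3(d) gives $\|\bar x_\perp\|\lesssim\|Z\|$. Also $\|x-\bar x\|\lesssim\|\sigma X\|/\nu\lesssim N/\nu$. Applying (5) to $\bar x^t$ and using (7), we obtain
$$\|x\|^2\lesssim\kappa N\|x\|+(\kappa+\nu^{-2})N^2 .$$
This proves the first bound, and (7) then gives the second. □

The next inequality compares iterates across many time lags at once.

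**Lemma 5.** With $M=\sigma+b\varpi$ and $\rho=\varpi^2/2+b\varpi$,
$$\int\big(\operatorname{Re}\langle G,MX\rangle-\rho|G|^2\big)\ge-C\theta\tau N^2 .$$

**Proof of Lemma 5.** In this proof, extend $x$ and $g$ by zero to negative times. Apply (3) to $x^t,x^{t-1}$ and sum with weights $e^{2\theta t}$. Since $|\sigma|\ge\varpi$,
$$\int\big(\operatorname{Re}\langle G,\sigma X\rangle-\tfrac12\varpi^2|G|^2\big)\ge-(e^{2\theta}-1)\mathcal E\ge-C\theta\tau N^2.\tag{8}$$

Let $J=\operatorname{Re}\langle G,X-G\rangle$. Apply (4) to $x^t,x^{t-j}$ and sum with weights $e^{\theta(2t-j)}$ to get
$$\int(2\cosh j\theta-2\cos j\omega)\,J\ge0\qquad(j\ge1).$$
The Fourier series of $\varpi$ is
$$\varpi=\sum_{j\ge1}d_j(2-2\cos j\omega),\qquad d_j=\frac4{\pi(4j^2-1)}>0 .$$
Consequently $\sum_{j\le1/\theta}d_j(2\cosh j\theta-2\cos j\omega)=\varpi+O(\theta)$, uniformly in $\omega$. Since $G=Y-Z$, Lemma 4 gives $\int|J|\lesssim\tau N^2$. Hence $\int\varpi J\ge-C\theta\tau N^2$. Add $b$ times this inequality to (8). □

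**Lemma 6.** There is $K\le\tau^C$, independent of the trajectory, such that $\|\xi\|\le K|\xi^0|$.

**Proof of Lemma 6.** Substitute $G=Y-Z$ in the first term of Lemma 5. We estimate the two parts separately.

*The step-size part.* The operator norm of $A_t-\bar\alpha I$ is at most $\bar\alpha\delta_0$. Thus (2) gives
$$\|r-\bar\alpha y\|\le\Big(\bar\alpha\delta_0+\frac{\tilde\gamma e^\theta}{1-\tilde\gamma e^\theta}\Big)\|y\|+C|\xi^0|\le\bar\alpha(\delta+C\theta)\|y\|+C|\xi^0| .$$
The transform of $r$ differs from $(1-e^{i\omega})X$ by at most $\theta\|x\|+|x^0|$ in norm. By Lemma 4 and the choice of $K_0$, we can write
$$(1-e^{i\omega})X=\bar\alpha(Y+E),\qquad\|E\|\le(\delta+C\theta\tau)N .$$

Let $M_0=\rho+i\sin\omega$, so that $|M-M_0|\le2\theta$. The function $H=M_0/(e^{i\omega}-1)$ satisfies
$$\operatorname{Re}H=1-\tfrac12\varpi^2-\tfrac12b\varpi,\qquad|H|^2=B^2+b\varpi,\qquad M_0X=-\bar\alpha H(Y+E).$$
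Using $|H||Y||E|\le\frac{\delta}{2B}|H|^2|Y|^2+\frac B{2\delta}|E|^2$ and $\delta\le B$, we obtain
$$\int\operatorname{Re}\langle Y,MX\rangle\le\bar\alpha\int\Big(\rho-1+\frac{\delta B}2\Big)|Y|^2+\Big(\frac{\bar\alpha\delta B}2+C\theta\tau\Big)N^2.\tag{9}$$

*The network part.* We claim that, at every frequency,
$$\rho\big(\bar\alpha|Y|^2-|G|^2\big)-\operatorname{Re}\langle Z,MX\rangle\le\eta|Y|^2+\theta|Z|^2.\tag{10}$$
Here $\langle Z,MX\rangle=(M/k)Z^*L^+Z$ and $\rho\le(1+b)\varpi$. In particular, $\rho\le\eta/2$ when $|\sigma|\le\sigma_0$.

If $|\sigma|\le C_1\nu$, Lemma 3(a) gives
$$|\langle Z,MX\rangle|\le k_0\big((1+b)\varpi+2\theta\big)|Z|^2\le b\varpi(|Y|^2+|G|^2)+\theta|Z|^2 ,$$
which implies (10).

Now let $|\sigma|\ge C_1\nu$. We have $|\arg M_0|\le\pi/2-\varphi$, $|M_0|\ge b\varpi$, $|\arg k|\le\varphi_1$ and $Z^*L^+Z\ge|Z|^2/2$. For small $c_2$ it follows that
$$\operatorname{Re}\langle Z,MX\rangle\ge c_1\varpi|Z|^2/|k|\ge0 .$$
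This proves (10) if $|\sigma|\le\sigma_0$. If $|\sigma|\ge\sigma_0$, Lemma 3(c) makes the middle expression at least $\rho|Z|^2/(1-\bar\alpha)$. Then (10) follows from $\bar\alpha|Y|^2-|G|^2\le|Z|^2/(1-\bar\alpha)$.

*Combination.* Lemmas 4 and 5, together with (9) and (10), yield
$$\|Y\|^2\le(\delta B+C\theta\tau)N^2 .$$
Since $\delta B<1$, a small $c_2$ makes the coefficient a constant below 1. Therefore $N\lesssim K_0|\xi^0|$, which bounds $x,g,y,r$ and $z$. The variables $u_l$ with $l<p$ are outputs of stable filters whose weighted gains are polynomial in $\tau$. Finally, $u_p=z-v_{p-1}$. □

**Theorem 1.** Let Assumptions 1–3 hold, and let $\varphi_0(q,\Lambda)<\arccos\delta$. There are positive constants $\varepsilon,C_0,c,C$, depending only on $\Phi,\tilde\gamma,q,\Lambda$, such that Algorithm 1 satisfies, in the original variables,
$$\sum_i\psi_i|x_i^t-x^*|^2\le\tau^Ce^{-ct/\tau}\sum_i\Big(\psi_i|x_i^0-x^*|^2+\frac{|\nabla f_i(x^*)|^2}{\psi_i}\Big),\qquad\tau=\kappa+\chi^{1/q}.$$
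Every positive $q<\frac2\pi\arccos\delta$ is admissible when $\Lambda$ is sufficiently close to 1.

**Proof of Theorem 1.** The last sentence follows from Lemma 2. It remains to show that $\|\xi\|<\infty$. For $\vartheta\in[0,1]$, replace $D$, $A_t$ and $\gamma^t$ by
$$(1-\vartheta)\tfrac12|x|^2+\vartheta D,\qquad(1-\vartheta)I+\vartheta A_t,\qquad\vartheta\gamma^t .$$
All hypotheses on (2) are preserved. Let $\Theta$ be the set of $\vartheta$ for which $\|\xi\|\le K|\xi^0|$ holds for all initial states and all admissible parameter sequences. Passing to the limit in finite sums shows that $\Theta$ is closed.

At $\vartheta=0$, the iteration is $x^{t+1}=-z^t$, and the component in $\ker L$ vanishes after one step. For a positive eigenvalue $\lambda$ of $L$, the transform of $x$ has denominator $1+\lambda\zeta k(1-\zeta)$. This has no zero in $|\zeta|\le e^\theta$:

- For $|\sigma|\le C_1\nu$, Lemma 3(a) gives $|\lambda\zeta k|>1$.
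- For $C_1\nu\le|\sigma|\le\sigma_0$, Lemma 3(b) gives $|\arg(\zeta k)|<\pi$.
- For $|\sigma|\ge\sigma_0$, Lemma 3(c) gives $|\lambda\zeta k|<1$.

The only pole of the initial-memory term in this disc is a simple one at $\zeta=1$, and the pole of $k$ cancels it. Thus $\|\xi\|<\infty$, and Lemma 6 gives $0\in\Theta$.

Let $\vartheta\in\Theta$. Every trajectory has a time $1\le t\le4K^2+1$ with $e^{\theta t}|\xi^t|\le|\xi^0|/2$. On this bounded horizon, replacing $\vartheta$ by $\vartheta'$ changes the state by $O(|\vartheta-\vartheta'|)|\xi^0|$, uniformly over trajectories. For nearby $\vartheta'$, the same property therefore holds with $3/4$ in place of $1/2$. Iterating it gives $\|\xi\|<\infty$, so $\vartheta'\in\Theta$ by Lemma 6.

Hence $\Theta=[0,1]$, and $|\xi^t|\le Ke^{-\theta t}|\xi^0|$. □

**Remark 3.** The proof also applies when $\alpha_i^t$ is a symmetric matrix with spectrum in $[1/(\Phi\psi_i),1/\psi_i]$. Agents may thus use private, changing preconditioners.

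## 5. Necessity of Memory

Throughout this section, $\psi_i=1$ and there is no momentum. The test networks have
$$P_\lambda=I-\lambda(I-J_n),\qquad0<\lambda\le1,$$
and spectral gap $\lambda$. We use the transform $\sum_ta^tw^{-t}$ and write $s=w-1$.

### 5.1. Parametric Resonance

**Lemma 7.** Consider a real finite-dimensional system
$$\xi^{t+1}=A\xi^t+\mathbf b\,e^t,\qquad y^t=\mathbf c^T\xi^t,\qquad e^t=\Delta_ty^t,$$
and put $V(w)=-\mathbf c^T(wI-A)^{-1}\mathbf b$. Fix an initial state whose output for $\Delta=0$ is not identically zero. Let $d>0$ and $\omega=\pi/\ell$ for an integer $\ell\ge3$. Suppose that
$$|V(e^{i\omega})|>4/d,\qquad|V(e^{ij\omega})|\le1/(8d)\quad\text{for odd }j,\ 3\le j\le\ell .$$
Then $y^t\not\to0$ for some sequence with $|\Delta_t|\le d$.

**Proof of Lemma 7.** Suppose otherwise. The states from which $y^t\to0$ for every admissible sequence form a subspace, invariant under all admissible transitions. It contains a state with $\mathbf c^T\xi\ne0$, so it contains $\mathbf b$. Restrict to this subspace and factor out its unobservable part. Then $A$ has spectral radius below 1, and $V$ is unchanged.

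On real sequences with $y^{t+\ell}=-y^t$, the function $V$ acts as a Fourier multiplier on the odd harmonics of $\omega$. Let $\Omega$ be multiplication by $\cos2\omega t$. Split the space into $\operatorname{span}\{\cos\omega t,\sin\omega t\}$ and its orthogonal complement. Then $V=V_1\oplus V_2$ and $\Omega_{11}=\operatorname{diag}(\frac12,-\frac12)$.

Both $\det V_1$ and $\det(I+dV_2\Omega_{22})$ are positive. Hence $\det(I+dV\Omega)$ has the sign of
$$\det\Big(d\,\Omega_{11}+V_1^{-1}-d^2\Omega_{12}(I+dV_2\Omega_{22})^{-1}V_2\Omega_{21}\Big).$$
The last two terms have total norm below $d/4+d/7<d/2$, so this sign is negative.

Thus $I+d'V\Omega$ is singular for some $d'\in(0,d)$. A null vector gives a periodic trajectory in the subspace, with $\Delta_t=d'\cos2\omega t$ and nonzero output. This is a contradiction. □

**Proposition 1.** Fix $\alpha\in(0,1)$ and $k\ge0$, and let $\mathcal K=kI$ or $kP$. There is $C=C(\alpha,k)$ with the following property. For arbitrarily small $\lambda$, iteration (1) fails to converge to the minimizer on $P_\lambda$ for some scalar quadratics satisfying Assumption 2, some initial point, and some step-sizes with $|\alpha_i^t/\alpha-1|\le C\sqrt\lambda$.

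**Proof of Proposition 1.** First let $k>0$. Take two agents with $f_i=hx^2/2$, different initial points, and common step-size $\alpha(1+\Delta_t)$. Let $y$ be the difference between their values of $\nabla f_i+z_i$. Transforming (1) gives
$$\frac1V=1+\frac{(s+\lambda)^2}{\alpha(sh+\lambda k')},\qquad k'=k\ \text{ or }\ k(1-\lambda).$$
Take $\lambda=\omega^2/(\alpha k)$. At $h=0$ we have $|1/V|=O(\omega)$ at the first harmonic and $|V|\le1/2$ at the others. The same bounds, with larger constants, hold for small $h>0$.

For $k=0$, take $\lambda=1/n$, $f_1=x^2/2$, all other $f_i=0$, and $x^0=1_n$. Agent 1 uses $\alpha$ and the others use $\alpha(1+\Delta_t)$. Let $y$ be their common value of $z_i$. Then
$$V=\frac{\alpha(1-\lambda)\lambda^3}{s^2(s+\alpha+2\lambda)+(1+2\alpha)\lambda^2s+\alpha\lambda^3}.$$
Choose $\omega=\pi/\ell=\lambda^{3/2}(1+O(\lambda))$. At the first harmonic, $|1/V|=O(\sqrt\lambda)$. At the others, $|s|\ge2\lambda^{3/2}$ and $|s+\alpha+2\lambda|\ge\alpha$, so $|V|\le1$ for small $\lambda$.

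In both cases, convergence to the minimizer would force $y^t\to0$. Apply Lemma 7 with $d=C\sqrt\lambda$. □

### 5.2. The Memory Lower Bound

A *$(p,R)$-filter method* stores $p$ auxiliary vectors per agent and iterates
$$x^{t+1}=x^t-\Gamma^t\big(\nabla F(x^t)+z^t\big),$$
$$u^{t+1}=\mathsf A(L)u^t+\mathsf B(L)x^t,\qquad z^t=\mathsf C(L)u^t+\mathsf D(L)x^t,\qquad u^0=0 .$$
Here $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ are real matrix polynomials of degree at most $R\ge1$. We require the transfer function
$$K(w,\lambda)=\mathsf D(\lambda)+\mathsf C(\lambda)(wI-\mathsf A(\lambda))^{-1}\mathsf B(\lambda)$$
to vanish at $\lambda=0$, so that the corrections $z_i$ sum to zero. The coefficients may be arbitrarily large and may depend on $\chi$ and $\Phi$, but not otherwise on the instance. Algorithm 1 is a $(p,1)$-filter method.

Call a method *$(\chi,\Phi)$-robust* if all its iterates converge to the minimizer for every network with gap at least $1/\chi$, all scalar quadratics satisfying Assumption 2, every initial point, and all step-sizes in $[1/\Phi,1]$. No rate is required.

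**Theorem 2.** Let $\delta_1=\min\{\delta_0,1/3\}$. Every $(\chi,\Phi)$-robust $(p,R)$-filter method satisfies
$$p+1\ge c_*\frac{\ln(\chi/R^2)}{\ln(1/\delta_1)},$$
where $c_*>0$ is an absolute constant.

**Proof of Theorem 2.** Suppose the inequality fails. We use absolute constants $j_0,C_2,C_3$, chosen sufficiently large in this order, and then take $c_*$ sufficiently small. Put
$$Q=C_2/\delta_1,\qquad\epsilon=\delta_1/C_3,\qquad\alpha=\frac1{1+\delta_1}\ge\frac34,$$
$$U=s/\alpha+K,\qquad T=1/U,\qquad W=1+T .$$
All step-sizes $\alpha(1+\Delta)$ with $|\Delta|\le\delta_1$ are admissible. The rational function $W$ has degree at most $p+1$.

*Step 1: values excluded by constant step-sizes.* Fix $\lambda\in[1/\chi,1]$. For two agents with $f_i=hx^2/2$ and step-size $\alpha'$, the transform of $x_1-x_2$ is proportional to $w/(s/\alpha'+h+K)$. Convergence excludes poles in $|w|\ge1$. Therefore
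$$U+h+\eta s\ne0\qquad(|w|\ge1,\ 0<h\le1,\ -\delta_1\le\eta\le\delta_1).\tag{11}$$
By the open mapping theorem, $U$ has no zero in $|w|>1$. Thus $W$ is analytic there, omits $(-\infty,0]$, and equals 1 at infinity.

For $f_1=(x-1)^2/2$, $f_2=x^2/2$, $x^0=0$ and step-size $\alpha$, the transform of $x_1-x_2$ is $w/(s(U+1))$. Convergence forces $U$ to have a pole at $s=0$. So $W=1$ at $s=0$.

Next, give a fraction $c$ of the agents, called *anchors*, the function $hx^2/2$. Give the others the zero function. Put
$$a=\frac1{h(1-c)},\qquad b=\frac{\alpha c}{1-c}.$$
With $x^0=1_n$ and step-size $\alpha$, an anchor has transform $aw/\big(s(T+a+b/s)\big)$. It follows that
$$T+a+b/s\ne0\qquad(|w|\ge1,\ \operatorname{Im}w\ne0,\ b>0,\ a>1+b/\alpha).\tag{12}$$
This is immediate when $c$ is rational. If a zero existed for another $c$, we could move it into $|w|>1$ by perturbing $a$ and $b$, because $1$ and $1/s$ are independent over $\mathbb R$. It would then persist for a nearby rational $c$.

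*Step 2: $W$ must become large.* The function $\sqrt W$ has positive real part. We use two classical facts [20]: if $F=1+\sum_{j\ge1}F_j\zeta^j$ has positive real part in the unit disc, then $|F_j|\le2$ and $|F'(\zeta)|\le2\operatorname{Re}F(\zeta)/(1-|\zeta|^2)$. Writing $T=\sum_{j\ge1}T_j(\lambda)w^{-j}$, we obtain
$$|T_j(\lambda)|\le4j,\qquad\Big|\frac{d\ln W}{d\ln s}\Big|\le2\quad(s>0).\tag{13}$$

Each $T_j$ is a polynomial of degree at most $Rj$, with $T_j(0)=\alpha$. Let $M_j$ be its maximum modulus on $[0,1]$. Markov's inequality gives $|T_j'|\le2R^2j^2M_j$ there, so $M_j\le4j+2R^2j^2M_j/\chi$. For $j\le j_1:=\lfloor(\chi/(64R^2))^{1/3}\rfloor$, it follows that $M_j\le8j$ and
$$T_j(1/\chi)\ge\alpha-16R^2j^3/\chi\ge1/2 .$$

From now on, fix $\lambda=1/\chi$, regard $W$ and $T$ as functions of $s$, and set $s_0=j_1^{-1/2}$. Our supposition makes $j_1$ large and gives
$$\ln(1/s_0)\ge\frac{(p+1)\ln(1/\delta_1)}{7c_*}.\tag{14}$$
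Consequently,
$$W(s_0)\ge\tfrac12\sum_{j\le j_1}(1+s_0)^{-j}-4\sum_{j>j_1}j(1+s_0)^{-j}\ge\frac1{4s_0}.$$
There is therefore a subinterval $\mathcal I\subset(0,s_0]$ on which $W$ passes from $\epsilon^{-2}$ to $s_0^{-1/5}$ and stays between these values.

*Step 3: small degree forces a scale on which $T$ is nearly linear.* Let $r_1,\dots,r_N$ be the moduli of the zeros and poles of $W$, with multiplicity, so $N\le2(p+1)$. Put
$$\phi(r)=\sum_l\min\{r/r_l,\ r_l/r\},$$
and call $r$ *good* if $\phi(r)\le\epsilon$.

In the measure $dr/r$, the integral of $\phi$ is $2N$. Outside the intervals $[\epsilon r_l,r_l/\epsilon]$ it is at most $2N\epsilon$. So the points that are not good have measure at most $2N(1+\ln(1/\epsilon))$.

At a good point, factoring $W$ gives an integer $\iota$ such that
$$\Big|\frac{d\ln W}{d\ln r}-\iota\Big|\le2\phi(r),\qquad W(s)=W(r)(s/r)^\iota\big(1+O(j_0\epsilon)\big)\quad\Big(\frac12\le\frac{|s|}r\le2j_0\Big).$$
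If $\iota\le0$ at every good point of $\mathcal I$, then (13) would bound the increase of $\ln W$ along $\mathcal I$ by $4N(2+\ln(1/\epsilon))$. This contradicts (14) for small $c_*$.

Hence some good $r\in\mathcal I$ has $\iota\ge1$, and $\iota\le2$ by (13). With $v=W(r)\in[\epsilon^{-2},r^{-1/5}]$, we have on the same annulus
$$T(s)=v(s/r)^\iota\big(1+O(j_0\epsilon)\big).$$
If $\iota=2$, take $s=re^{3\pi i/8}$. Then $-T=a+b/s$ for some positive $a\asymp v$ and $b\asymp rv$, contradicting (12). So $\iota=1$.

*Step 4: resonance.* Choose $\omega=\pi/\ell=r(1+O(r))$. Use the anchor instance with a rational $c$ for which $b=\omega v(1+O(\epsilon))$, and with a curvature $h\in[Q/v,2Q/v]$ specified below. Then $c\asymp\omega v$ and $v/(2Q)\le a\le2v/Q$.

Anchors use the step-size $\alpha$. The other agents use $\alpha(1+\Delta_t)$. Let $y$ be their common correction, and put $e^t=\Delta_ty^t$ and $H=h+s/\alpha$. The transformed positions $x_A$ of the anchors and $x_O$ of the others satisfy
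$$Hx_A=\frac{1-c}c\,y,\qquad sx_O=-\alpha(y+e),\qquad y=-cK(x_A-x_O).$$
Solving gives $y=-Ve$, where $V$ has the two equivalent forms
$$V=\frac bs\cdot\frac{\big(1+s/(\alpha h)\big)(1-sT/\alpha)}{T+a+b/s},\qquad\frac1V=\frac hH+\frac{s}{\alpha cH}\cdot\frac{U+h}{U+h-H}.\tag{15}$$
We evaluate $V$ at $w=e^{ij\omega}$ for odd $j\le\ell$.

(i) Let $j\le j_0$. Then $T=ijv(1+O(j_0\epsilon))$ and $b/s=-i(v/j)(1+O(j_0\epsilon))$, while $s/h$ and $sT$ are small. For $j=1$, the leading terms cancel and $|T+a+b/s|\le3v/Q$, so $|V|\ge Q/4$. For $3\le j\le j_0$, we have $|T+a+b/s|\ge2v$, so $|V|\le1$.

(ii) Let $j>j_0$ and $|s|\le h$. Apply (12) with $a$ and $b$ each varied by up to half its value. The directions $1$ and $1/s$ are nearly perpendicular, so
$$|T+a+b/s|\gtrsim\min\{a,\ b/|s|\}.$$
Since $\alpha-sT=\alpha+sa+b-s(T+a+b/s)$, the first form in (15) gives $|V|\lesssim1+b/(a|s|)\lesssim1+Q/j$.

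(iii) Let $|s|>h$. Then $|H|\asymp|s|$. The second form in (15) gives $|V|\le1$ provided that
$$|U+h|\ge C'c\tag{16}$$
for a suitable absolute constant $C'$. Applying (11) with $h$ varied by up to half its value gives $|U+h|\gtrsim\delta_1h\cos(j\omega/2)$. If $j\omega\le\pi-\sqrt\omega$, this is $\gtrsim\sqrt\omega/v$. That implies (16), because $c\asymp\omega v$ and $v\lesssim\omega^{-1/5}$.

At most $\omega^{-1/2}$ harmonics remain. For each of them, (16) fails only for $h$ in an interval of length at most $2C'c$. The total excluded length is $O(\sqrt\omega\,v)$, which is less than $Q/v$. Choose $h$ outside these intervals.

The implied constants in (ii) and (iii) do not depend on $j_0$ or $C_2$. For large $j_0$ and $C_2$, every higher harmonic therefore has $|V|\le Q/160$. Lemma 7 applies with $d=20/Q\le\delta_1$ and $x^0=1_n$. The nominal output is not identically zero, since the agents that are not anchors must move from 1 to 0. We obtain admissible step-sizes for which $y^t\not\to0$. The increments of those agents then do not tend to zero, which contradicts robustness. □

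**Corollary 1.** Let $p^*(\chi,\Phi)$ be the least memory of a $(\chi,\Phi)$-robust filter method with $R=1$. For every fixed $\Phi>1$, we have $p^*=\Theta(\ln\chi)$ as $\chi\to\infty$. For $1<\Phi\le2$ and $\chi\ge\chi_0(\Phi)$,
$$p^*(\chi,\Phi)\asymp\frac{\ln\chi}{\ln(1/\delta_0)}$$
with absolute constants.

**Proof of Corollary 1.** The lower bounds are Theorem 2, and the first upper bound is Theorem 1. For $\delta_0\le1/36$, take $q=1/2$ and $\Lambda=(6\delta_0)^{-2}$. Lemma 2 gives $\varphi_0\le\pi/2-1.8\delta_0<\arccos\delta_0$. Hence Algorithm 1 is robust with
$$p\le2+\frac{2\ln(C_0\chi)}{\ln(1/\delta_0)}.$$
For $1/36<\delta_0\le1/3$, use a fixed design for $\Phi=2$. □

## 6. Conclusions

On a fixed undirected network with a known bound on the spectral gap, exact linear convergence is compatible with local step-sizes that change arbitrarily within any fixed ratio. Logarithmically many dual variables suffice. Among filter methods with boundedly many exchanges, logarithmically many are also necessary.

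Theorem 2 does not cover nonlinear rules, mixing terms outside the step, filters that also receive gradients, or methods tuned to $\bar\mu$. The family (1) is treated separately in Proposition 1. Momentum is tolerated in Theorem 1 but is not shown to accelerate, and the exponent $1/q$ is not claimed to be optimal. The constants have not been optimized, and no numerical experiments were run.
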